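# THE SMALLEST GROUP OF SIGN CHANGES FOR THE $\chi^2$ BOUNDS ON HOTELLING'S $T^2$

Claude

*Autonomous unpublished manuscript*

> Pinelis compared the generalized moments and the tails of Hotelling's statistic with those of $\chi^2_d$, the tails up to the factor $2e^3/9$. His hypothesis is that the law of the sample is invariant under all $2^n$ changes of sign of the $n$ observations. We determine how far it can be weakened by passing to a subgroup. For all sufficiently large $n$ we find exactly the least order of a subgroup for which the inequalities remain true in all dimensions, with unchanged constants. This order lies within constant factors of $n^{1/2}e^{n/2}$, and almost every subgroup of that order will do. For a fixed dimension $d$ and large $n$ we find the least order within a factor $2^{d-1}$. We also construct groups for which the inequalities hold in dimension $d$ and the factor $2e^3/9$ is attained in the limit, along a sequence of sample sizes.

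## 1. Introduction

The study of Hotelling's statistic $T^2=\overline XC^{-1}\overline X^T$ under symmetry alone goes back to Efron (1969) and Eaton and Efron (1970). Here $\overline X$ and $C$ are the mean and the covariance matrix of a sample $X_1,\dots,X_n$ in $\mathbb R^d$. Put $R^2=T^2/(1+T^2)$. Their orthant symmetry condition is that
$$(g_1X_1,\dots,g_nX_n)\overset D=(X_1,\dots,X_n)\tag{1.1}$$
for every $g$ in the multiplicative group $E_n=\{-1,1\}^n$.

Let $\mathcal F$ be the class of even functions $f$ with a finite convex second derivative and with $f(0)\ge0$, $f''(0)\ge0$. Extending work of Eaton (1970, 1974), Pinelis (1994) deduced from orthant symmetry that
$$\mathbf Ef(\sqrt nR)\le \mathbf Ef(\chi_d),\qquad f\in\mathcal F,\tag{1.2}$$
and from (1.2) that
$$\mathbf P(\sqrt nR\ge u)<c\,\mathbf P(\chi_d\ge u),\qquad u\ge0,\quad c=2e^3/9.\tag{1.3}$$
The second step passes through the best Markov bound
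$$Q_d(u)=\inf\{\mathbf Ef(\chi_d)/f(u):\ f\in\mathcal F,\ f(u)>0\}.$$

We ask how many of the symmetries (1.1) are needed. Given a subgroup $G$ of $E_n$, call a sample *$G$-symmetric* if (1.1) holds for all $g\in G$. An example is a paired experiment with no treatment effect, in which the assignment within pairs is drawn uniformly from $G$. Call $G$ *$d$-adequate* if (1.2) holds for every $G$-symmetric sample of dimension $d$, and *adequate* if this is so for every $d$.

Our main result is that, for all sufficiently large $n$, an adequate group of order $2^k$, $k\le n$, exists if and only if
$$2^kQ_1(\sqrt n)\ge1.\tag{1.4}$$
The least such $k$ is
$$\frac n{2\ln2}+\frac12\log_2n+O(1),\qquad \frac1{2\ln 2}=0.7213\ldots$$
Thus all but an exponentially small fraction of the symmetries can be dropped at no cost in (1.2) or (1.3). The necessity of (1.4) comes from a single atom, as in the familiar fact that an isotropic sub-Gaussian vector has exponentially many values (Vershynin (2018), Section 3.4). The work lies in showing that there is no other obstruction.

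Subgroups also show that $c$ is a true extremal constant. Under full orthant symmetry and for $d=1$, the best constant in (1.3) is $3.178\ldots$ (Bentkus and Dzindzalieta (2015)), and it can be replaced by $1+o(1)$ as $u\to\infty$ (Pinelis (2012)). We show that, for each $d$, the constant $c=4.463\ldots$ cannot be lowered in the class of $d$-adequate groups.

The closest earlier work concerns limited independence. Schmidt, Siegel and Srinivasan (1995) proved exponential tail bounds in a range determined by the degree of independence. Pass and Spektor (2018) showed that Khinchine's inequality fails for pairwise independent signs. Diakonikolas, Kane and Nelson (2010) approximated the law of a quadratic form with a small additive error, which does not control far tails. Subgroups of $E_n$ have been used in randomization tests by Koning and Hemerik (2022). We know of no earlier result giving (1.2) or (1.3) for a group of exponentially large index.

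In section 2, we reduce the problem to orthoprojectors and prove the lower bound.

In section 3, we collect the properties of random subgroups.

In section 4, we bound from below the deficit in (1.2) for independent signs and show that it absorbs the passage to a subgroup.

In section 5, we obtain the results on $T^2$, including one for groups smaller than (1.4) allows.

The longer proofs are in section 6, the Appendix.

## 2. Symmetry with respect to a subgroup

We write $|x|$ for the Euclidean norm, $\#A$ for cardinality, $\nu=(1,\dots,1)^T$ and $\Delta_g=\operatorname{diag}(g_1,\dots,g_n)$. The vectors $\epsilon$, $\sigma$, $\xi$ are, respectively, uniform on $E_n$, uniform on $G$ and standard normal in $\mathbb R^n$. They are independent of each other and of any given sample. The letter $P$ denotes an orthoprojector of rank $d$ in $\mathbb R^n$. The density of $\chi_d$ is $p_d$, and $q(t)=q_d(t)=\mathbf P(\chi_d\ge t)$.

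Let $X$ be the $n\times d$ matrix with rows $X_i$, and $P_X$ the orthoprojector onto its column space. For an arbitrary sample, $R$ is defined by $\sqrt nR=|P_X\nu|$; the value $R=1$ means $T^2=\infty$. Since $P_{\Delta_gX}=\Delta_gP_X\Delta_g$, a $G$-symmetric sample satisfies
$$\sqrt nR\overset D=|P_X\sigma|.\tag{2.1}$$

We use four facts from Pinelis (1994); in the arXiv version see (7.1), corollary 4.3, propositions 4.8 and 4.9, and (5.5). First, $\mathcal F$ consists of the finite functions
$$f(u)=a+bu^2+\int_{[0,\infty)}(|u|-t)_+^3\,\mu(dt),\qquad a,b\ge0,\quad\mu\ge0.\tag{2.2}$$
The other three are
$$\mathbf Ef(|P\epsilon|)\le\mathbf Ef(\chi_d),\qquad f\in\mathcal F,\tag{2.3}$$
$$Q_d(u)<c\,q_d(u)\quad(u\ge0),\qquad Q_d(u)\sim c\,q_d(u)\quad(u\to\infty),\tag{2.4}$$
$$q_d(\sqrt{d-1}+u)>1-\Phi(\sqrt2\,u),\tag{2.5}$$
where $\Phi$ is the standard normal distribution function, with density $\varphi$.

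By (2.3) with $P=I$, every sample with $d\ge n$ satisfies (1.2). So we assume $d\le n$.

**Proposition 2.1.** Let $L\subset\mathbb R^n$ be a subspace of dimension at most $d$. There is a $G$-symmetric $d$-dimensional sample with $\mathbf P(R=1)=\#(G\cap L)/\#G$. Hence a $d$-adequate group satisfies
$$\#(G\cap L)\le\#G\cdot Q_d(\sqrt n).$$
In particular, it satisfies $\#G\cdot Q_d(\sqrt n)\ge1$.

Proof. Take $X=\Delta_\sigma B$, where the columns of $B$ span $L$. Then $R=1$ exactly when $\sigma\in L$. By Markov's inequality, (1.2) implies $\mathbf P(R=1)\le Q_d(\sqrt n)$. For the last assertion choose $L\ni\nu$. $\square$

In the other direction, we shall verify the inequalities
$$\mathbf E(|P\sigma|-t)_+^3\le\mathbf E(\chi_d-t)_+^3\quad\text{for all $P$ of rank $d$}.\tag{2.6}$$
They are trivial for $t\ge\sqrt n$.

**Proposition 2.2.** Let $\mathbf E\sigma\sigma^T=I$. If (2.6) holds for all $t\ge0$, then $G$ is $d$-adequate. If it holds for $0\le t\le u$, then $\mathbf P(\sqrt nR\ge u)\le Q_d(u)$ for every $G$-symmetric $d$-dimensional sample.

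Proof. In (2.1), condition on $X$ and enlarge $P_X$ to rank $d$. As $\mathbf E|P\sigma|^2=d$, the first assertion follows from (2.2). For the second, delete from (2.2) the part of $\mu$ on $(u,\infty)$. This does not increase $f$ and does not change $f(u)$. Now apply Markov's inequality. $\square$

The new samples admitted by our groups have dependent observations. Among nondegenerate i.i.d. samples, symmetry cannot be weakened at all, even for $f(u)=u^2$. For $d=1$ this is due to Jonsson (2010).

**Proposition 2.3.** Let $n\ge d+2$, and let $X_1,\dots,X_n$ be i.i.d. with a law that charges no hyperplane through the origin. Then $\mathbf E\,nR^2\ge d$, with equality if and only if $X_1\overset D=-X_1$.

Proof. See Appendix.

## 3. Random subgroups

We identify $E_n$ with $\mathbb F_2^n$, so that subgroups are linear codes. A property holds for *almost all* groups of order $2^k$ if the proportion having it tends to $1$ as $n\to\infty$, uniformly over the values of $k$ allowed. Put
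$$J(\rho)=\frac{\rho^2}2+\frac{\rho^4}{12n}.$$
For a unit vector $\omega$, real $\theta$ and $0\le\rho\le\sqrt n$,
$$\mathbf Ee^{\theta\omega^T\epsilon}\le\cosh^n(\theta/\sqrt n),\qquad\mathbf P(\omega^T\epsilon\ge\rho)\le e^{-J(\rho)}.\tag{3.1}$$
Indeed, $\ln\cosh\sqrt s$ is concave in $s$, and the Legendre transform of $\ln\cosh$ is $\int_0^x\operatorname{artanh}y\,dy\ge x^2/2+x^4/12$.

Consider two conditions on $G$, with parameters $\beta,\gamma\in(0,1)$.

**(A)** Any set of at most $\beta n$ coordinates of $\sigma$ consists of independent symmetric signs.

**(B)** For all unit $\omega$ and all $0\le\rho\le\sqrt n$,
$$\mathbf P(\omega^T\sigma\ge\rho)\le e^{\gamma n}\max\{1/\#G,\ e^{-J(\rho)}\}.$$

**Proposition 3.1.** (i) For each $\eta\in(0,1)$ there is $\beta$ such that, for each $\gamma$, almost all groups of order $2^k\ge e^{\eta n}$ satisfy (A) and (B).

(ii) Let $H\subset E_n$ be given, with $\#H$ bounded in $n$. Almost all groups of order $2^k$, $k\le3n/4$, satisfy $|g^Th|\le0.96\,n$ for all $g\in G\setminus\{\nu\}$ and $h\in H$.

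Proof. See Appendix. The arguments are the standard Gilbert–Varshamov count and the list-decoding argument of Zyablov and Pinsker (1981). For related properties of random linear codes see Doron et al. (2026).

Call $G$ *$\delta$-separated* if any two of the $2\#G$ vectors $\pm g$, $g\in G$, differ in at least $\delta n$ coordinates. Equivalently, $|g^T\nu|\le(1-2\delta)n$ for all $g\in G\setminus\{\nu\}$. Part (ii) with $H=\{\nu\}$ gives $\delta=1/50$. Put
$$N_d(\eta)=\max_P\#\{g\in G:\ |Pg|^2\ge(1-\eta)n\}.$$

**Proposition 3.2.** Let $G$ be $\delta$-separated.

(i) If $\eta\le\delta/4$, then $N_d(\eta)\le(1+2/\sqrt\delta)^d$.

(ii) If $(2^d+1)(d+2)^2\eta<\delta$, then $N_d(\eta)\le2^{d-1}$.

Proof. See Appendix. Part (ii) is a stable form of the fact that a $d$-dimensional subspace contains at most $2^d$ sign vectors (Odlyzko (1988)).

## 4. The deficit in the comparison with $\chi_d$

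Put
$$m=\sqrt{d-1},\qquad\lambda=\lambda(t)=1+(t-m)_+.$$
From now on $C$ denotes positive absolute constants, and $A\gtrsim B$ means $A\ge B/C$. The following sharpening of (2.3) is uniform in the projector.

**Theorem 4.1.** For all $d\le n$, all $P$ and $0\le t\le\sqrt n$,
$$\mathbf E(\chi_d-t)_+^3-\mathbf E(|P\epsilon|-t)_+^3\gtrsim\frac{q(t)}{n+\lambda^3}.$$

Proof. See Appendix. Deficits for $d=1$ and power functions have been studied before; see, e.g., Gao and Qian (2026).

**Proposition 4.2.** Let (A) hold and $n\ge n_0(\beta)$. If $0\le t\le\sqrt n$ and $\lambda\le2n^{0.35}$, then
$$\big|\mathbf E(|P\sigma|-t)_+^3-\mathbf E(|P\epsilon|-t)_+^3\big|\le C_\beta\,n^{-3/2}\lambda\,q(t),$$
where $C_\beta$ depends only on $\beta$.

Proof. See Appendix. The combination of Fourier inversion with matching moments is akin to the method of Diakonikolas, Kane and Nelson (2010).

**Proposition 4.3.** Let $\rho\ge1$ and $t=1+\sqrt{d+(\rho+1)^2}$. If $\mathbf P(\omega^T\sigma\ge\rho)\le p$ for all unit $\omega$, then
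$$\mathbf P(|P\sigma|\ge t)\le p\,e^{\rho^2/2+C\rho}\,q(t+1).$$

Proof. See Appendix.

We also need a consequence of (A). Put $\kappa=e^{-3/\beta}$. For complex $|z|\le\kappa\sqrt n$ and unit $\omega$,
$$\big|\mathbf Ee^{z\omega^T\sigma}-\mathbf Ee^{z\omega^T\epsilon}\big|\le2e^{-2n},\qquad\big|\mathbf E\cosh(z|P\sigma|)-\mathbf E\cosh(z|P\epsilon|)\big|\le2e^{-2n}.\tag{4.1}$$
Indeed, the Taylor terms of degree at most $\beta n$ have equal expectations, and
$$\sum_{j>\beta n}(\kappa n)^j/j!\le\kappa^{\beta n}e^n=e^{-2n}.$$

**Theorem 4.4.** Fix $\eta\in(0,1)$. Almost all groups of order $2^k\ge e^{\eta n}$ have $\mathbf E\sigma\sigma^T=I$ and satisfy (2.6) for all $d\le n$ and all $t\ge0$ with
$$t^2\le d+(2-\eta)\ln\#G.$$

Proof. Take $\beta$ from proposition 3.1 and $\gamma=\min(\kappa^4/24,\eta^2/4)$. We may assume that (A) and (B) hold, that $n$ is large in terms of $\eta$, and that $t\le\sqrt n$. Condition (A) gives $\mathbf E\sigma\sigma^T=I$.

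Suppose first that $t\le\sqrt d+n^{0.35}$. Then $\lambda\le2n^{0.35}$. The deficit in theorem 4.1 is at least $n^{-1.05}q(t)/C$, while the error in proposition 4.2 is at most $2C_\beta n^{-1.15}q(t)$. So (2.6) holds.

Now let $t>\sqrt d+n^{0.35}$, and define $\rho$ by $t=1+\sqrt{d+(\rho+1)^2}$, $\rho\ge-1$. Then
$$n^{0.35}-2\le\rho\le\sqrt n,\qquad\rho^2\le(2-\eta)\ln\#G.$$
We claim that, for all unit $\omega$,
$$\mathbf P(\omega^T\sigma\ge\rho)\le2\exp(-\rho^2/2-\gamma\rho^4/n).\tag{4.2}$$
If $\rho\le\kappa\sqrt n$, apply Markov's inequality to $e^{\rho\omega^T\sigma}$, using (4.1), (3.1) and the bound $\ln\cosh x\le x^2/2-x^4/20$ for $|x|\le1$. If $\rho>\kappa\sqrt n$, then $J(\rho)\ge\rho^2/2+\kappa^4n/12$ and $\ln\#G\ge\rho^2/2+\eta^2n/2$. Both are at least $\rho^2/2+2\gamma n$, so (B) gives (4.2).

By (4.2) and proposition 4.3,
$$\mathbf E(|P\sigma|-t)_+^3\le2n^{3/2}\exp(C\rho-\gamma\rho^4/n)\,q(t+1).$$
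Since $\rho^3/n\ge n^{0.05}/2$, for large $n$ the right side is at most $q(t+1)\le\mathbf E(\chi_d-t)_+^3$. $\square$

## 5. Inequalities for $T^2$ under $G$-symmetry

We begin with groups of an arbitrary exponential order.

**Theorem 5.1.** Fix $\eta\in(0,1)$. For almost all groups $G$ of order $2^k\ge e^{\eta n}$, every $G$-symmetric sample, of any dimension $d$, satisfies
$$\mathbf P(\sqrt nR\ge u)\le Q_d(u)<c\,\mathbf P(\chi_d\ge u)$$
for all $u\ge0$ with $u^2\le d+(2-\eta)\ln\#G$.

Proof. Combine theorem 4.4, proposition 2.2 and (2.4). $\square$

For fixed $d$ the factor $2$ is best possible. If $u^2=d+(2+\eta)\ln\#G\le n$, then $q_d(u)=(\#G)^{-1-\eta/2+o(1)}$, whereas proposition 2.1 supplies a sample with $\mathbf P(\sqrt nR\ge u)\ge1/\#G$.

Put
$$k_{n,d}=\big\lceil\log_2\big(1/Q_d(\sqrt n)\big)\big\rceil.$$
By (2.4), for fixed $d$,
$$Q_d(\sqrt n)\sim\frac{c}{\Gamma(d/2)}\,(n/2)^{d/2-1}e^{-n/2}.\tag{5.1}$$
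The next theorem is the main result.

**Theorem 5.2.** The following holds for all sufficiently large $n$.

(i) The least order of an adequate group is $2^{k_{n,1}}$.

(ii) The least order of a group $G$ such that (1.3) holds for all $G$-symmetric samples of all dimensions is the least $2^k$ with $2^kc\,q_1(\sqrt n)>1$.

In both cases almost all groups of the least order have the stated property.

Proof. The lower bounds follow from proposition 2.1 with $d=1$.

Let $2^k$ be either of the two orders, and let $\eta=2^{-16}$. Then $k\ln2=n/2+O(\ln n)$. So, for large $n$, we have $k\le3n/4$ and $(2-\eta)k\ln2\ge(1-\eta)n$. By theorem 4.4 and proposition 3.1(ii), almost all $G$ of order $2^k$ have $\mathbf E\sigma\sigma^T=I$, are $1/50$-separated, and satisfy (2.6) for $t^2\le d+(1-\eta)n$.

It remains to consider
$$d+(1-\eta)n<t^2\le n.\tag{5.2}$$
Here $d<\eta n$, so $t^2/d>1/\eta$. Write $N=N_d(\eta)$. By proposition 3.2, $N\le1$ if $d=1$, and $N\le16^d\le\eta^{-(d-1)/2}$ if $d\ge2$. Since $\mathbf E\chi_1^{d-1}\le d^{(d-1)/2}$, in both cases
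$$N\le\Big(\frac{t^2}d\Big)^{(d-1)/2}\le\frac{s^{d-1}}{\mathbf E\chi_1^{d-1}}=\frac{p_d(s)}{p_1(s)},\qquad s\ge t.\tag{5.3}$$

In case (i), $2^{-k}\le Q_1(\sqrt n)$. The definition of $Q_1$ and (5.3) give
$$\mathbf E(|P\sigma|-t)_+^3\le N2^{-k}(\sqrt n-t)^3\le N\,\mathbf E(\chi_1-t)_+^3\le\mathbf E(\chi_d-t)_+^3.$$
So $G$ is adequate, by proposition 2.2.

In case (ii), proposition 2.2 gives (1.3) for $u^2\le d+(1-\eta)n$, and the case $u>\sqrt n$ is trivial. For $u=t$ in the range (5.2), inequality (5.3) gives
$$\max_P\mathbf P(|P\sigma|\ge t)\le2^{-k}N\le2^{-k}\frac{q_d(t)}{q_1(\sqrt n)}<c\,q_d(t).\qquad\square$$

**Remark 5.3.** The coordinates of $\sigma$ in (i) are products of subsets of $k_{n,1}$ independent signs. They satisfy Eaton's inequality $\mathbf Ef(\omega^T\sigma)\le\mathbf Ef(\chi_1)$ for all unit $\omega$ and $f\in\mathcal F$. No random sign vector determined by fewer fair coin tosses can do so. Indeed, taking $\omega$ along one of its values shows that this value has probability at most $Q_1(\sqrt n)$.

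Finally we fix the dimension.

**Theorem 5.4.** Fix $d\ge1$.

(i) For all sufficiently large $n$, the least order of a $d$-adequate group lies between $2^{k_{n,d}}$ and $2^{k_{n,d}+d-1}$. For $d\le4$ it equals the upper bound.

(ii) For all sufficiently large $n$ there are a $d$-adequate group $G_n\subset E_n$ and a $G_n$-symmetric $d$-dimensional sample of rank $d$, such that
$$\limsup_{n\to\infty}\frac{\mathbf P(\sqrt nR\ge\sqrt n)}{\mathbf P(\chi_d\ge\sqrt n)}=\frac{2e^3}9.$$

Proof. Split $\{1,\dots,n\}$ into $d$ blocks, each of size at least $n/(2d)$. Let $L$ be the space of vectors constant on the blocks. Let $H$ consist of the sign vectors in $L$ that equal $1$ on the last block, so that $\#H=2^{d-1}$. Put $\delta=\min(1/50,1/(2d))$ and fix $\eta>0$ as in proposition 3.2(ii).

Choose a group $G_0$ of order $2^{k_{n,d}}$ with the properties in theorem 4.4 and proposition 3.1(ii). Then $G_0\cap H=\{\nu\}$. The group $G=G_0H$ has order $2^{k_{n,d}+d-1}$ and is $\delta$-separated.

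A uniform element of $G$ is $\Delta_h\sigma_0$, with $h$ and $\sigma_0$ independent and uniform on $H$ and $G_0$. Conditioning on $h$ shows that $G$ inherits from $G_0$ both $\mathbf E\sigma\sigma^T=I$ and (2.6) for $t^2\le d+(1-\eta)n$. In the range (5.2), proposition 3.2(ii) gives
$$\mathbf E(|P\sigma|-t)_+^3\le2^{-k_{n,d}}(\sqrt n-t)^3\le Q_d(\sqrt n)(\sqrt n-t)^3\le\mathbf E(\chi_d-t)_+^3.$$
So $G$ is $d$-adequate. Together with proposition 2.1, this proves the two bounds in (i).

Let $d\le4$, and let $G'$ be any $d$-adequate group, of order $2^k$. Then $k\ge0.72n$, so there are $d-1$ disjoint sets of $n-k+1$ coordinates. By a dimension count, for each set some element of $G'\setminus\{\nu\}$ equals $1$ outside it. The real span of these elements and $\nu$ has dimension at most $d$ and contains their $2^{d-1}$ products. Proposition 2.1 now gives $k\ge k_{n,d}+d-1$.

For (ii), take $G_n=G$ and the sample of proposition 2.1 built on $L$. It has
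$$2^{-k_{n,d}}\le\mathbf P(R=1)\le Q_d(\sqrt n).$$
By (5.1), the increments of the sequence $\log_2(1/Q_d(\sqrt n))$ tend to the irrational number $1/(2\ln2)$. So this sequence is dense modulo $1$, and $2^{-k_{n,d}}/Q_d(\sqrt n)\to1$ along a subsequence. It remains to use (2.4). $\square$

The groups above are obtained by random choice, and we have not estimated how large $n$ must be.

## 6. Appendix

**Proof of proposition 2.3.** Almost surely $P_X$ has rank $d$, so $\mathbf E\,nR^2=d+n(n-1)\mathbf E(P_X)_{12}$. The matrix $M=\sum_{i\ge3}X_i^TX_i$ is almost surely invertible. Put
$$x=M^{-1/2}X_1^T,\quad y=M^{-1/2}X_2^T,\quad v(x)=(1+|x|^2)^{-1/2},\quad\tilde x=v(x)x,$$
and define $\tilde y$ likewise. Let $U$ have columns $x,y$. The upper left $2\times2$ block of $P_X$ is $U^T(I+UU^T)^{-1}U=I-(I+U^TU)^{-1}$. Hence
$$(P_X)_{12}=\frac{x^Ty}{(1+|x|^2)(1+|y|^2)-(x^Ty)^2}=v(x)v(y)\sum_{j\ge0}(\tilde x^T\tilde y)^{2j+1}.$$
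The terms share one sign, so the partial sums are bounded by $1$. Given $M$, the vectors $x,y$ are i.i.d. Therefore
$$\mathbf E\big((P_X)_{12}\mid M\big)=\sum_{j\ge0}\big|\mathbf E\big(v(x)\tilde x^{\otimes(2j+1)}\mid M\big)\big|^2\ge0.$$
This vanishes exactly when the conditional law of $\tilde x$, weighted by $v(x)$, has all odd moments zero. That measure lives on the unit ball, so this is equivalent to its symmetry, and hence to the symmetry of $X_1$. $\square$

**Proof of proposition 3.1.** Let $G$ be uniform among the subgroups of order $2^k$. Any $l$ vectors that are linearly independent over $\mathbb F_2$ all lie in $G$ with probability at most $2^{(k-n)l}$.

(ii) By (3.1), the expected number of violating pairs $(g,h)$ is at most $\#H\cdot2^{k+1}e^{-J(0.96\sqrt n)}$. Here $J(0.96\sqrt n)>0.53n$, while $k\ln2<0.52n$.

(i) For a nonempty set $S$ of coordinates, the character $\prod_{i\in S}g_i$ is trivial on $G$ with probability at most $2^{-k}\le e^{-\eta n}$. Otherwise its mean over $G$ is zero. Choose $\beta$ so that at most $e^{\eta n/2}$ sets have $\#S\le\beta n$. Then (A) holds with probability tending to $1$.

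For (B), put $h=\gamma/4$ and fix an integer $l$ with $hl>\ln(3/h)$. For a fixed set $A\subset E_n$ put
$$M=e^{hn}\max(1,2^{k-n}\#A).$$
For large $n$ we have $M\ge2^{l+1}$. If $\#(G\cap A)>M$, then $G\cap A$ contains at least $(M/2)^l$ linearly independent ordered $l$-tuples. The expected number of such tuples is at most $(2^{k-n}\#A)^l$. Thus
$$\mathbf P(\#(G\cap A)>M)\le(2e^{-hn})^l.$$

Apply this to the sets $\{x:\omega'^Tx\ge\rho'\}$. Here $\omega'$ runs over an $h$-net of the unit sphere with at most $(3/h)^n$ points, and $\rho'$ over the multiples of $h\sqrt n$ in $[0,\sqrt n]$. By the union bound and (3.1), with probability tending to $1$,
$$\mathbf P(\omega'^T\sigma\ge\rho')\le e^{hn}\max\{2^{-k},e^{-J(\rho')}\}\quad\text{for all such }\omega',\rho'.$$
If $\rho\ge2h\sqrt n$, the set $\{x\in E_n:\omega^Tx\ge\rho\}$ lies in one of these sets with $\rho'\ge\rho-2h\sqrt n$. As $J'\le\frac43\sqrt n$ on $[0,\sqrt n]$, we have $J(\rho')\ge J(\rho)-3hn$, and (B) follows. If $\rho<2h\sqrt n$, the right side of (B) exceeds $1$. $\square$

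**Proof of proposition 3.2.** Fix $P$. Every counted vector $x$, and its negative, satisfies $|x-Px|^2\le\eta n$.

(i) The projections of the counted vectors lie in a $d$-dimensional ball of radius $\sqrt n$. Their mutual distances are at least $2\sqrt{\delta n}-2\sqrt{\eta n}\ge\sqrt{\delta n}$. Compare volumes.

(ii) If the assertion fails, we can choose $2^d+1$ distinct vectors among the counted vectors and their negatives. Put $\tau=1/(d+2)$. Call a coordinate $i$ good if $|x_i-(Px)_i|\le\tau$ for every chosen $x$. At most $(2^d+1)\eta n/\tau^2<\delta n$ coordinates are not good.

Among the rows of $P$ with good indices, select a basis of their span having maximal volume. It has at most $d$ elements. By Cramer's rule, every good row is a combination of them with coefficients in $[-1,1]$.

Two chosen vectors $x\ne y$ agree at all the basis indices. Then $|(Px-Py)_i|$ is at most $2\tau$ at those indices, and so at most $2d\tau$ at every good index. Hence $|x_i-y_i|\le2(d+1)\tau<2$, that is, $x_i=y_i$, for every good $i$. This contradicts $\delta$-separation. $\square$

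The remaining proofs use some properties of $\chi_d$.

**Lemma 6.1.** For $d\ge1$ and $t\ge0$,
$$p_d(t)\le2/\sqrt\pi,\qquad p_d(t)\le6\lambda\,q(t),\tag{6.1}$$
$$\mathbf E(\chi_d-t)_+^3\ge e^{-12}\lambda^{-3}q(t),\tag{6.2}$$
$$q(t)\,\mathbf E(\chi_d-t)_+^6\le20\big(\mathbf E(\chi_d-t)_+^3\big)^2.\tag{6.3}$$
If $t\ge m+1$ and $\ell=t-m^2/t$, then $1\le\ell\le2\lambda$ and
$$\mathbf Ee^{\ell(\chi_d-t)}\le16\lambda\,q(t).\tag{6.4}$$

Proof. The function $(\ln p_d)''(s)=-1-m^2/s^2$ is at most $-1$, and is at least $-2$ for $s>m$. For $t>m$ the number $\ell=-(\ln p_d)'(t)=t-m^2/t$ lies in $[t-m,2(t-m)]$, and
$$p_d(t+x)\ge p_d(t)e^{-\ell x-x^2},\qquad x\ge0.$$
Letting $t$ decrease to the mode $m$ and integrating over $x\ge0$ gives the first bound in (6.1). Integrating over $x\le1/(1+\ell)$ gives $p_d(t)\le e(1+\ell)q(t)$, hence the second bound for $t\ge m$. For $t<m$ use $p_d(t)\le p_d(m)$ and $q(t)\ge q(m)$.

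By (6.1), $q(t+1/\lambda)\ge e^{-12}q(t)$, which implies (6.2).

The tail $q$ is log-concave because $p_d$ is. So $q(t)q(t+x+y)\le q(t+x)q(t+y)$ for $x,y\ge0$. Multiplying by $9x^2y^2$ and integrating gives (6.3).

Finally, $p_d(s)\le p_d(t)e^{-\ell(s-t)-(s-t)^2/2}$ for all $s$. So the left side of (6.4) is at most $\sqrt{2\pi}\,p_d(t)$, and (6.1) applies. $\square$

**Proof of theorem 4.1.** Denote the deficit by $D$. By continuity we may take $t>0$. For $a\in[0,1]$ put
$$b=\sqrt{1-a^2},\qquad Y=a\epsilon+b\xi,\qquad W=W_a=|PY|.$$
Then $W_0\overset D=\chi_d$, $W_1=|P\epsilon|$ and $\mathbf EW_a^2=d$.

*Step 1: fourth derivatives.* Let $\psi$ be a continuous probability density with compact support in $(0,\infty)$. Put
$$f(w)=\int(w-s)_+^3\psi(s)\,ds,\qquad F(x)=f(|Px|).$$
Then $F\in C^4$, with polynomially bounded derivatives.

Write $w=|Px|>0$, and let subscripts $i$ denote derivatives in $x_i$. Since $w^2$ is quadratic in $x_i$,
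$$w_{ii}=\frac{P_{ii}-w_i^2}w\ge0,\qquad w_{iii}=-\frac{3w_iw_{ii}}w,\qquad w_{iiii}=\frac{12w_i^2w_{ii}}{w^2}-\frac{3w_{ii}^2}w,$$
where $P_{ii}$ is a diagonal entry of $P$. Also $\sum_iw_i^2=1$ and $\sum_iw_{ii}=(d-1)/w$. For $w>s$ the chain rule gives
$$\partial_i^4(w-s)^3=\frac{36s^2w_i^2w_{ii}}{w^2}+\frac{9(w^2-s^2)w_{ii}^2}w\ge9(w-s)w_{ii}^2.$$
This is the computation on which (2.3) rests in Pinelis (1994). It yields
$$\partial_i^4F\ge f^{(4)}(w)w_i^4+\tfrac32f''(w)w_{ii}^2\ge0.\tag{6.5}$$

*Step 2: interpolation.* Let $\Psi(a)=\mathbf EF(Y)$. For $0<a<1$, Gaussian integration by parts gives
$$\Psi'(a)=\sum_i\mathbf E\big[\epsilon_i\partial_iF(Y)-a\,\partial_i^2F(Y)\big].$$
Average over $\epsilon_i$ and apply to $\partial_i^2F$ the trapezoid identity
$$\frac a2\big(h(a)+h(-a)\big)-\frac12\int_{-a}^ah(y)\,dy=\frac14\int_{-a}^a(a^2-y^2)h''(y)\,dy.$$
With $\varphi_b$ the $N(0,b^2)$ density, we obtain
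$$-\Psi'(a)=\sum_i\mathbf E\,K(Y_i)\,\partial_i^4F(Y),\qquad K(x)=\frac{\frac14\int_{-a}^a(a^2-y^2)\varphi_b(x-y)\,dy}{\frac12\big(\varphi_b(x-a)+\varphi_b(x+a)\big)}.$$
In particular $\Psi$ is non-increasing. Letting $\psi$ concentrate at a point, we see that $\mathbf E(W_a-s)_+^3$ is non-increasing in $a$ for each $s>0$. So is $\mathbf E(W_a-t)_+^6$, because
$$(w-t)_+^6=60\int_t^\infty(w-s)_+^3(s-t)^2\,ds.$$

From now on let $a\in[\frac14,\frac12]$. For $x\ge0$ the denominator of $K(x)$ is at most $\varphi_b(x-a)$. Substituting $y=a-z$ and keeping only $0\le z\le a$, we get
$$K(x)\ge\frac a4\int_0^aze^{-zx/b^2}dz\gtrsim\frac1{1+x^2}.$$
The function $K$ is even, so the last bound holds for all $x$.

By the Cauchy–Schwarz inequality, $\sum_ir_i^2/(1+Y_i^2)\ge(\sum_ir_i)^2/(n+|Y|^2)$. Use this in (6.5), with $r_i=w_i^2$ and with $r_i=w_{ii}$. Given $\epsilon$ and $P\xi$, the conditional mean of $|Y|^2$ is at most $W^2+n$. So Jensen's inequality gives
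$$-\Psi'(a)\gtrsim\mathbf E\,\frac{f^{(4)}(W)+(d-1)^2W^{-2}f''(W)}{2n+W^2}.$$
Let $v_a$ be the density of $W_a$, which is continuous on $(0,\infty)$. Integrate in $a$ and let $\psi$ concentrate at $t$. Since $f^{(4)}=6\psi$ and $t^2\le n$, Fatou's lemma yields
$$D\gtrsim\int_{1/4}^{1/2}S(a)\,da,\qquad S(a)=\frac{v_a(t)}n+(d-1)^2\,\mathbf E\frac{(W_a-t)_+}{W_a^2(2n+W_a^2)}.\tag{6.6}$$

*Step 3: we show that $S(a)\gtrsim\pi_a/n$, where $\pi_a=\mathbf P(W_a>t)$.* Suppose first that $\pi_a\le1/2$. We use the isoperimetric inequality of Bakry and Ledoux (1996). If a probability measure $\mu$ on $\mathbb R^n$ has a smooth density $e^{-V}$ with $\operatorname{Hess}V\ge\theta I$, $\theta>0$, then every Borel set $A$ has outer Minkowski boundary measure at least $\sqrt\theta\,\varphi(\Phi^{-1}(\mu(A)))$.

The coordinates of $Y$ are independent, with density proportional to $e^{-x^2/(2b^2)}\cosh(ax/b^2)$. As $(b^2-a^2)/b^4\ge1/2$, we can take $\theta=1/2$. For $A=\{|Px|\le t\}$ this gives
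$$v_a(t)\ge2^{-1/2}\varphi(\Phi^{-1}(\pi_a))\gtrsim\pi_a.$$

Suppose next that $\pi_a>1/2$ and $d\ge2$. Given $\epsilon$, the variable $W/b$ has a noncentral $\chi_d$ law, which is a Poisson mixture of the laws of $\chi_{d+2j}$. So $v_a\le2$, by (6.1). Also $\mathbf P(W>2\sqrt d)\le1/4$. Hence
$$\mathbf P\big(t+\tfrac1{16}\le W\le2\sqrt d\big)\ge\tfrac18,$$
and the second term of $S(a)$ is $\gtrsim(d-1)^2/(dn)\gtrsim1/n$.

Finally, let $\pi_a>1/2$ and $d=1$, so that $P=\omega\omega^T$. Then $t^2<2$ by Markov's inequality, and $|\omega^T\epsilon|\le2$ with probability at least $3/4$. Thus $v_a(t)\ge\mathbf E\varphi_b(t-a\omega^T\epsilon)\gtrsim1$.

*Step 4: conclusion.* Put $B=\mathbf E(\chi_d-t)_+^3$. If $D\ge B/2$, the theorem follows from (6.2). Otherwise the monotonicity in step 2 gives
$$\mathbf E(W_a-t)_+^3\ge B/2,\qquad\mathbf E(W_a-t)_+^6\le\mathbf E(\chi_d-t)_+^6.$$
By the Cauchy–Schwarz inequality and (6.3),
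$$\pi_a\ge\frac{(B/2)^2}{\mathbf E(\chi_d-t)_+^6}\ge\frac{q(t)}{80}.$$
Step 3 and (6.6) now give $D\gtrsim q(t)/n$. $\square$

**Proof of proposition 4.2.** Put $M_\sigma(z)=\mathbf E\cosh(z|P\sigma|)$, and define $M_\epsilon$ likewise. Take $\ell=t-m^2/t$ if $t\ge m+1$, and $\ell=n^{-1/2}$ otherwise. In both cases
$$e^{-\ell t}M_\epsilon(\ell)\le C\lambda\,q(t).\tag{6.7}$$
In the first case this follows from (2.3) and (6.4). In the second it follows from $M_\epsilon(\ell)\le\cosh1$ and (2.5).

Put $\Omega=\kappa\sqrt n/2$. For large $n$ we have $n^{-1/2}\le\ell\le\Omega$, and (4.1) gives $M_\sigma(\ell)\le2M_\epsilon(\ell)$.

The Laplace transform of $x_+^3$ is $6z^{-4}$. For $w,t\ge0$ we have $(w-t)_+^3=(w-t)_+^3+(-w-t)_+^3$. Inverting along the line $z=\ell+iy$, we find that the difference to be estimated equals
$$\frac6\pi\int_{-\infty}^\infty\big(M_\sigma(z)-M_\epsilon(z)\big)e^{-zt}z^{-4}\,dy.$$

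By (4.1), the part with $|y|\le\Omega$ is at most $6e^{-2n}\ell^{-3}\le6n^{3/2}e^{-2n}$ in modulus. For large $n$ this is at most $n^{-3/2}q(t)$, because $q(t)\ge q_1(\sqrt n)\ge e^{-n}$.

For $|y|>\Omega$ use $|M_\sigma(z)-M_\epsilon(z)|\le3M_\epsilon(\ell)$. By (6.7), this part is at most $C\Omega^{-3}\lambda\,q(t)$ in modulus. $\square$

**Proof of proposition 4.3.** Let $Z$ be standard normal in $\mathbb R^d$. The function $\Lambda(s)=\mathbf P(sZ_1/|Z|\ge\rho)$ is non-decreasing on $[0,\infty)$. Averaging the hypothesis over the unit vectors $\omega$ in the range of $P$ gives
$$\Lambda(t)\,\mathbf P(|P\sigma|\ge t)\le\mathbf E\Lambda(|P\sigma|)\le p.\tag{6.8}$$

By Chebyshev's inequality, the event
$$\rho\le Z_1\le\rho+1,\qquad\big|Z_2^2+\dots+Z_d^2-(d-1)\big|\le2\sqrt d$$
has probability at least $\varphi(\rho+1)/2$. On it,
$$(t-1)^2-4(t-1)\le|Z|^2\le(t-1)^2+2\sqrt d\le t^2,$$
so that $t-5\le|Z|\le t$. Since $|Z|$ and $Z/|Z|$ are independent,
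$$\varphi(\rho+1)/2\le\Lambda(t)\,q(t-5).$$
We have $\lambda(t+1)\le\rho+5$, so (6.1) gives $q(t-5)\le e^{C\rho}q(t+1)$. Thus $1/\Lambda(t)\le e^{\rho^2/2+C\rho}q(t+1)$, and (6.8) completes the proof. $\square$

## REFERENCES

Bakry, D. and Ledoux, M. (1996). Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Invent. Math.* **123** 259–281.

Bentkus, V. K. and Dzindzalieta, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. *Bernoulli* **21** 1231–1237.

Diakonikolas, I., Kane, D. M. and Nelson, J. (2010). Bounded independence fools degree-2 threshold functions. *Proc. 51st FOCS*; arXiv:0911.3389.

Doron, D., Leonov, T., Mosheiff, J., Navas, H., Resch, N. and Ribeiro, J. (2026). Discrepancy for random linear codes. arXiv:2606.24471.

Eaton, M. L. (1970). A note on symmetric Bernoulli random variables. *Ann. Math. Statist.* **41** 1223–1226.

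Eaton, M. L. (1974). A probability inequality for linear combinations of bounded random variables. *Ann. Statist.* **2** 609–614.

Eaton, M. L. and Efron, B. (1970). Hotelling's $T^2$ test under symmetry conditions. *J. Amer. Statist. Assoc.* **65** 702–711.

Efron, B. (1969). Student's $t$-test under symmetry conditions. *J. Amer. Statist. Assoc.* **64** 1278–1302.

Gao, P. and Qian, J. (2026). Fourth-moment geometry of Rademacher sums. arXiv:2608.17802.

Jonsson, F. (2010). On the quadratic moment of self-normalized sums. *Statist. Probab. Lett.* **80** 1289–1296.

Koning, N. W. and Hemerik, J. (2022). More efficient exact group-invariance testing: using a representative subgroup. arXiv:2202.00967.

Odlyzko, A. M. (1988). On subspaces spanned by random selections of $\pm1$ vectors. *J. Combin. Theory Ser. A* **47** 124–133.

Pass, B. and Spektor, S. (2018). On Khintchine type inequalities for $k$-wise independent Rademacher random variables. *Statist. Probab. Lett.* **132**; arXiv:1708.08775.

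Pinelis, I. (1994). Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Ann. Statist.* **22** 357–368; arXiv:math/0701806.

Pinelis, I. (2012). An asymptotically Gaussian bound on the Rademacher tails. *Electron. J. Probab.* **17**, no. 35, 1–22.

Schmidt, J. P., Siegel, A. and Srinivasan, A. (1995). Chernoff–Hoeffding bounds for applications with limited independence. *SIAM J. Discrete Math.* **8** 223–250.

Vershynin, R. (2018). *High-Dimensional Probability.* Cambridge University Press.

Zyablov, V. V. and Pinsker, M. S. (1981). List concatenated decoding. *Problemy Peredachi Informatsii* **17**, no. 4, 29–33.
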